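# Limits of Penalty Control for Restricted Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The controlled penalty algorithm of Fukushima looks for a generalized Nash equilibrium with prescribed ratios of shadow prices. It repeatedly adjusts exact penalty parameters and accepts an arbitrary Nash equilibrium of each penalized game. We ask what any rule for adjusting the parameters can achieve if it sees only these equilibria and their multipliers. We consider $N\ge2$ players who share $m$ additive resource constraints and have no individual constraints, and whose pseudo-gradient differs from the identity by a map with Lipschitz constant $q<1$. The target is equality of the shadow prices up to a tolerance $\varepsilon$. If $q<1/\sqrt N$, a proportional rule converges linearly with factor $q\sqrt N$. If $q>1/\sqrt N$, every rule can fail. Our main result is that, for $q>1/\sqrt N$, the problem remains intractable even if all penalized equilibria satisfy a global error bound with constant $C$. For large $C$ and $m$ and small $\varepsilon$, and with the shadow prices known to within unit distance, the optimal worst-case number of penalized games is then $C^{\Theta(m)}\log(1/\varepsilon)$. The lower bound holds for randomized rules, and for games in which all players minimize the same smooth strongly convex function.

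**Key words.** Generalized Nash equilibrium, shared constraints, restricted GNE, exact penalty, oracle complexity.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, several players draw on the same limited resources. Such a game typically has a continuum of generalized Nash equilibria (GNEs), because each player may attach a different shadow price to each resource. Rosen [13] singled out the normalized equilibria, at which the players' vectors of shadow prices are proportional. Fukushima [5] introduced the restricted GNEs, at which the shadow prices lie in a given cone. Related parametrizations were studied by Schiro, Pang and Shanbhag [14] and by Pustilnik and Borrelli [12].

Exact penalties turn a GNEP into a standard Nash equilibrium problem (NEP). Conditions under which this approach produces some GNE were given by Facchinei and Pang [4], Fukushima [5], Facchinei and Kanzow [3], and Ba and Pang [1]. Normalized equilibria can be computed by other means, such as a variational inequality [2] or an augmented Lagrangian with common multipliers [7].

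The controlled penalty algorithm of [5] is distinctive in that it uses the exact penalty parameters themselves to select the equilibrium. A regulator announces fines for exceeding the capacities, the players settle at a Nash equilibrium, and the regulator revises the fines. The algorithm is presented as a heuristic. It failed in some of the reported experiments, and [5, Section 7] leaves open whether the algorithm or the problem was responsible. This raises the question of how much could be gained from a better rule for revising the fines.

We answer this question in the worst case, for additive resource constraints and strongly monotone games. A parameter $q\in(0,1)$ measures the conditioning of the game. Ordinary linear taxes find the normalized equilibrium with contraction factor $q$. We show that exact penalties achieve the factor $q\sqrt N$ when $q<1/\sqrt N$ (Theorem 4.1). When $q>1/\sqrt N$, there is a game in which no choice of penalties forces a restricted GNE (Theorem 5.1).

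One may hope to repair this by assuming that the correct penalties do force the desired equilibrium, and do so stably. Our main result (Theorem 6.1) shows that, for every $q>1/\sqrt N$, a number of subproblems exponential in the number of shared constraints is still necessary. Up to a constant factor in the exponent, no rule improves on exhaustive search over successively finer grids (Theorem 4.2). The lower bounds are worst-case with respect to the choice of equilibrium in each subproblem, which is the freedom left by Step 1 of the algorithm in [5].

Exponential lower bounds are known for Brouwer fixed points [6] and for price adjustment in general exchange economies [11]. There the underlying equilibrium problem is itself hard. Here it is a well-conditioned convex program, and the difficulty comes from the exact penalty. Our proof uses the classical device of hiding information in nested local perturbations, as in Nemirovski and Yudin [10]. The new ingredient is a family of unwanted equilibria that covers every choice of penalties near the solution, except for one small hidden opening. We are not aware of an earlier lower bound that applies to all penalty controls.

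*Notations:* Norms are Euclidean norms and the induced operator norms, and $y_+$ is the componentwise positive part of $y$. We write $\mathbf 1$ for a vector of ones and $e_j$ for a unit coordinate vector. For $\lambda=(\lambda_i^\nu)\in\mathbb R^{mN}$, the block $\lambda^\nu\in\mathbb R^m$ belongs to player $\nu$, and the block $\lambda_i\in\mathbb R^N$ belongs to resource $i$. For $p\in\mathbb R^m$, the vector $[p]\in\mathbb R^{mN}$ is defined by $[p]^\nu=p$ for all $\nu$.

## 2 Restricted GNEs and Penalty Controls

There are $N\ge2$ players. Player $\nu$ chooses $x^\nu\in\mathbb R^m$ to solve
$$
\text{minimize } f^\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g(x):=\sum_{\nu'=1}^N x^{\nu'}-b\le0,
$$
where $f^\nu$ is continuously differentiable and convex in $x^\nu$. Let $F=(\nabla_{x^\nu}f^\nu)_{\nu=1}^N$ be the pseudo-gradient. The Lagrange multipliers associated with a point $x$ are $\lambda=-F(x)$.

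For $\rho\in\mathbb R_+^{mN}$, let NEP($\rho$) be the game in which player $\nu$ minimizes $f^\nu(x)+\sum_i\rho_i^\nu g_i(x)_+$. By convexity, $x$ is an equilibrium of NEP($\rho$) if and only if, for all $i$,
$$
0\le\lambda_i\le\rho_i,\qquad g_i(x)>0\Rightarrow\lambda_i=\rho_i,\qquad g_i(x)<0\Rightarrow\lambda_i=0. \tag{1}
$$
A feasible equilibrium of NEP($\rho$) is a GNE. A GNE is $\Lambda$-restricted if $\lambda$ belongs to the cone $\Lambda$ [5].

We take equal shadow prices as the target. Other weights in Rosen's sense reduce to this case by rescaling the $f^\nu$. An equilibrium of NEP($\rho$) will be called *$\varepsilon$-restricted* if
$$
g_i(x)\le\varepsilon,\qquad \lambda_i^\nu\le(1+\varepsilon)\lambda_i^{\nu'}+\varepsilon\qquad\text{for all } i,\nu,\nu'. \tag{2}
$$
This test is deliberately weak. It accepts every GNE whose shadow price ratios are at most $1+\varepsilon$, as in [5, (7)]. It also accepts every point that passes the numerical stopping test of [5, Section 7] with tolerance $\varepsilon$, namely
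$$
g_i(x)\le\varepsilon,\qquad |\lambda_i^\nu-\lambda_i^{\nu'}|\le\varepsilon\qquad\text{for all } i,\nu,\nu'. \tag{3}
$$
Our lower bounds hold for (2), and our algorithms achieve (3). Throughout, $0<\varepsilon<1$.

A *solver* for a game is a map that assigns to each $\rho\ge0$ an equilibrium of NEP($\rho$) together with its multipliers. We call this pair the answer to $\rho$. A *penalty control* is any rule, possibly randomized, that chooses the next $\rho$ from the previous answers. It may treat the players differently and may use unlimited memory and computation, but it has no other access to the functions $f^\nu$. Its *cost* is the number of subproblems solved up to and including the first $\varepsilon$-restricted answer. The controlled penalty algorithm of [5], with any choice of increments, is a penalty control.

## 3 Assumptions and Basic Inequalities

We always make the following assumption, with $0<q<1$.

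**(B1)** $\|F(x)-F(y)-(x-y)\|\le q\|x-y\|$ for all $x,y$.

After all costs are multiplied by a suitable constant, (B1) holds for some $q$ whenever $F$ is strongly monotone and Lipschitz continuous. If $F$ is the gradient of a function with Hessian between $\mu I$ and $LI$, where $0<\mu<L$, one may take $q=(L-\mu)/(L+\mu)$.

Under (B1), $F$ is strongly monotone with modulus $1-q$ and is a homeomorphism. The variational inequality for $F$ on $\{g\le0\}$ has a unique solution $x^*$, the normalized equilibrium. Its multipliers are $\lambda^*=[p^*]$, where $p^*\ge0$ and $p_i^*g_i(x^*)=0$ for all $i$.

Every NEP($\rho$) has an equilibrium. To see this, for $\theta\in[0,1]^m$ put $\lambda_i=\theta_i\rho_i$ and $x(\theta)=F^{-1}(-\lambda)$. Map $\theta$ to the projection of $\theta+g(x(\theta))$ onto $[0,1]^m$. This map has a fixed point by Brouwer's theorem, and the fixed point satisfies (1). If some blocks $\lambda_i$ are held fixed, the same argument yields (1) for the remaining indices.

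When stated, we also assume a global error bound with constant $C\ge1$.

**(B2)** $\|\lambda-\lambda^*\|\le C\|\rho-\lambda^*\|$ for every $\rho\ge0$ and every equilibrium of NEP($\rho$).

In particular, (B2) makes $x^*$ the only equilibrium of NEP($\lambda^*$). A control is told $N,m,b,q,\varepsilon$, the constant $C$ when applicable, and a vector $p^0\ge0$ with $\|p^0-p^*\|\le1$.

**Lemma 3.1.** *Suppose that (B1) holds. If $\lambda=-F(x)$ and $\lambda'=-F(x')$, then*
$$
\Big\|(1-q^2)\big(g(x)-g(x')\big)+\sum_\nu(\lambda^\nu-\lambda'^\nu)\Big\|\le q\sqrt N\,\|\lambda-\lambda'\|. \tag{4}
$$
*Moreover, every equilibrium of every NEP($\rho$) satisfies*
$$
\Big\|(1-q^2)g(x)_++\sum_\nu(\lambda^\nu-p^*)\Big\|\le q\sqrt N\,\|\lambda-\lambda^*\|. \tag{5}
$$

*Proof.* Squaring (B1), multiplying by $1-q^2$ and completing the square gives
$$\|(1-q^2)(x-x')+\lambda-\lambda'\|\le q\|\lambda-\lambda'\|.$$
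Summation over the players is a linear map of norm $\sqrt N$, so (4) follows.

For (5), fix $i$ and put $h=(1-q^2)g_i(x)$, $h^*=(1-q^2)g_i(x^*)$ and $y=\sum_\nu(\lambda_i^\nu-p_i^*)$. By (4) it suffices to show $|h_++y|\le|h-h^*+y|$. If $h\ge0$, then either $h^*=0$, or $h^*<0$, $p_i^*=0$ and $y\ge0$. If $h<0$, then $y=-Np_i^*$, so either $y=0$, or $y<0$ and $h^*=0$. The inequality holds in all four cases. □

Suppose for comparison that every player pays the linear tax $p^Tx^\nu$, so that $\lambda=[p]$. By (4), the classical price update $p\mapsto(p+(1-q^2)g(x)/N)_+$ is a contraction with factor $q$ and fixed point $p^*$. Thus linear taxes need only $O(\log(1/\varepsilon))$ rounds, for every $q<1$ and independently of $m$.

## 4 Computing a Restricted GNE

The algorithm of [5] raises the penalty on a violated constraint, and lowers a penalty that exceeds the multipliers. The following rule does both at once, in proportion to the observed discrepancies.

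**Proportional Penalty Algorithm**

**Step 0.** Let $\alpha:=(1-Nq^2)/N$ and $k:=0$.

**Step 1.** Obtain an equilibrium $x^k$ of NEP($[p^k]$) and its multipliers $\lambda^k$.

**Step 2.** If (3) holds, stop.

**Step 3.** Let
$$p^{k+1}:=p^k+\alpha\Big(g(x^k)_+-\sum_\nu(p^k-\lambda^{k,\nu})\Big).$$
Increase $k$ by one and return to Step 1.

**Theorem 4.1.** *Suppose that (B1) holds with $q<1/\sqrt N$. Then, for every solver, $p^k\ge0$ and*
$$\|p^{k+1}-p^*\|\le q\sqrt N\,\|p^k-p^*\|.$$
*The algorithm stops at the latest when $(q\sqrt N)^k\le\alpha\varepsilon/2$.*

*Proof.* Since $\lambda^k\ge0$, we have $p^{k+1}\ge(1-\alpha N)p^k\ge0$. Put
$$y=p^k-p^*,\qquad \xi=g(x^k)_+,\qquad d=\sum_\nu(p^k-\lambda^{k,\nu}).$$
By (1), $\xi^Td=0$. The summands of $d$ are nonnegative vectors, and hence
$$\|\lambda^k-\lambda^*\|^2\le N\|y\|^2-2y^Td+\|d\|^2.$$
The left side of (5) is $\|(1-q^2)\xi-d+Ny\|$. Squaring (5) and rearranging, we get
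$$
2N(1-q^2)\,y^T(\xi-d)\le-(1-q^2)^2\|\xi\|^2-(1-Nq^2)\|d\|^2-N^2(1-q^2)\|y\|^2 .
$$
Dividing by $N(1-q^2)$ and using $\|\xi-d\|^2=\|\xi\|^2+\|d\|^2$ gives
$$
2y^T(\xi-d)\le-\alpha\|\xi-d\|^2-N\|y\|^2. \tag{6}
$$
Therefore $\|y+\alpha(\xi-d)\|^2\le(1-\alpha N)\|y\|^2=Nq^2\|y\|^2$.

Inequality (6) also gives $\|\xi-d\|\le2\|y\|/\alpha$. Since $g_i(x^k)\le\xi_i$ and $|\lambda_i^{k,\nu}-\lambda_i^{k,\nu'}|\le d_i$, condition (3) holds once $\|y\|\le\alpha\varepsilon/2$. □

For larger $q$, assumption (B2) allows an exhaustive search.

**Theorem 4.2.** *Suppose that (B1) and (B2) hold. There is a deterministic penalty control that, for every solver, obtains an answer satisfying (3) within*
$$\big(9C/(1-q)^2\big)^m\,\lceil\log_2(N/\varepsilon)\rceil$$
*subproblems.*

*Proof.* For an answer $(x,\lambda)$, let $\bar\lambda=N^{-1}\sum_\nu\lambda^\nu$ and define the residual
$$R=\|g(x)_+\|+\sqrt N\|\lambda-[\bar\lambda]\|.$$
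Condition (3) holds if $R\le\varepsilon$. From (5) and $\|\lambda-\lambda^*\|\le\|\lambda-[\bar\lambda]\|+\sqrt N\|\bar\lambda-p^*\|$ we obtain
$$N(1-q)\|\bar\lambda-p^*\|\le R.$$
In the other direction, $\|g(x)_+\|\le\sqrt N\|x-x^*\|\le\sqrt N\|\lambda-\lambda^*\|/(1-q)$ and $\|\lambda-[\bar\lambda]\|\le\|\lambda-\lambda^*\|$. By (B2), the answer to $[p]$ therefore has $R\le2NC\|p-p^*\|/(1-q)$.

Suppose that $p^*$ is known to lie in a ball of radius $r$. Take a maximal $\delta$-separated subset of the nonnegative part of the ball, where $\delta=(1-q)^2r/(4C)$. It has at most $(1+2r/\delta)^m\le(9C/(1-q)^2)^m$ points. Solve NEP($[p]$) for each of them. The answer with the least residual has $R\le N(1-q)r/2$, so its $\bar\lambda$ lies within $r/2$ of $p^*$. Starting from $r=1$, round $j$ of this procedure gives $R\le N2^{-j}$. □

## 5 A Game That Defeats Every Control

From now on, $H$ denotes the symmetric orthogonal $N\times N$ reflection that exchanges $e_1$ and $\mathbf 1/\sqrt N$. We first show that (B2) cannot be dropped from Theorem 4.2.

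**Theorem 5.1.** *Let $1/\sqrt N<q<1$. There are a quadratic game with $m=1$ satisfying (B1), a solver, and a number $\varepsilon>0$ such that no answer is $\varepsilon$-restricted. Moreover, no answer is a $\Lambda$-restricted GNE for any cone with $\Lambda\setminus\{0\}\subseteq\mathbb R^N_{++}$.*

*Proof.* Let $b=0$, and let every player minimize $\frac12x^T(I+qH)x-\mathbf 1^Tx$. Then (B1) holds, and $(1-q^2)x=(I-qH)(\mathbf 1-\lambda)$. Summing the components gives
$$
(1-q^2)g(x)=c\lambda^1+\Big(c'-\sum_{\nu\ge2}\lambda^\nu\Big),\qquad c=q\sqrt N-1>0,\quad c'=N-q\sqrt N>0. \tag{7}
$$
If $\sum_{\nu\ge2}\rho^\nu\ge c'$, the solver chooses $0\le\lambda\le\rho$ with $\lambda^1=0$ and $\sum_{\nu\ge2}\lambda^\nu=c'$, so that $g(x)=0$. Otherwise it chooses $\lambda=\rho$, so that $g(x)>0$. Both choices satisfy (1). Every feasible answer has $\lambda^1=0$ and $\lambda\ne0$, which proves the last assertion.

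In every answer, both terms on the right of (7) are nonnegative. Thus (2) implies $\lambda^1\le\varepsilon/c$, then $\lambda=O(\varepsilon)$, and finally $c'=O(\varepsilon)$. This is impossible for small $\varepsilon$. □

A similar effect occurs in the river basin pollution game [8], which is the test problem of [5]. Solving its linear KKT equations gives the following two GNEs, after rounding. Only the first shared constraint is active at either point.

| $x$ | Multipliers of the first shared constraint |
|---|---|
| $(21.14,\ 16.03,\ 2.73)$ | $(0.5744,\ 0.5744,\ 0.5744)$ |
| $(20.06,\ 22.19,\ 1.71)$ | $(0.5719,\ 0,\ 0.5719)$ |

The first point is the normalized equilibrium with equal weights. Every multiplier at the second point is smaller. Hence any penalties that support the first point also support the second. For further GNEs of this game, see [9].

## 6 An Exponential Lower Bound

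Assumption (B2) excludes the behavior just described. We now show that it does not make the correct penalties easy to find.

**Theorem 6.1.** *Let $N\ge2$ and $1/\sqrt N<q<1$. There are positive constants $C_0,m_0,\varepsilon_0$, depending only on $N$ and $q$, with the following property. For all $C\ge C_0$, $m\ge m_0$, $\varepsilon\le\varepsilon_0$ and every penalty control, there are a game with $m$ shared constraints satisfying (B1) and (B2), and a solver, for which the expected cost is at least*
$$C^{m/3}\log(1/\varepsilon).$$
*In this game all players minimize the same $C^\infty$ function, whose Hessian lies between $(1-q)I$ and $(1+q)I$.*

We divide the resources into a set $G=\{1,\dots,n\}$ of fixed size and the remaining set $S=\{n+1,\dots,m\}$. The shadow prices of $S$ are displaced by a hidden vector $z$. This displacement is visible only when the multipliers of $G$ are close to their normalized values.

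The resources in $G$ give the solver $n$ ways to stay away from those values. Roughly, the $j$th way is available when the penalty on resource $j$ is at least the average penalty on the rest of $G$, so one of them is always available. A small perturbation closes all $n$ ways when the penalties are nearly correct. This ensures (B2), but leaves the control to search for $z$. Repeating the construction at smaller scales produces the factor $\log(1/\varepsilon)$.

Put
$$\omega=n^{-1/2},\qquad\sigma=n^{-2}.$$
In this section, constants implied by $O(\cdot)$ depend **only on $N$**. The integer $n$ is taken sufficiently large in terms of $N$ and $q$.

### 6.1 Games defined through their multipliers

Define
$$
w=\Big(\omega,\frac{1-\omega}{N-1},\dots,\frac{1-\omega}{N-1}\Big)\in\mathbb R^N,\quad W=\frac{N-1}{1-\omega},\quad q_1=\frac{1-W\omega}{\sqrt N},\quad M=I-q_1H .
$$
For $\omega<1/N$ we have $1\le W\le N$, $0<q_1<1/\sqrt N$ and $M\mathbf 1=Ww$. The entries of $w$ sum to one, and $w^\nu\ge1/N$ for $\nu\ge2$.

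We use the shifted variables $u=\lambda-2\cdot\mathbf 1$ and $r=\rho-2\cdot\mathbf 1$. Let $\Psi:\mathbb R^{mN}\to\mathbb R$ be a smooth function with
$$
\|\nabla\Psi\|=O(\omega),\qquad\|\nabla^2\Psi\|=O(\omega)\qquad\text{everywhere}, \tag{8}
$$
and let
$$
\varphi(u)=\frac1{1-q^2}\Big(\frac12\sum_iu_i^TMu_i-W\Psi(u)\Big).
$$
Since $q_1<1/\sqrt N<q$, for large $n$ the Hessian of $\varphi$ lies between $I/(1+q)$ and $I/(1-q)$.

In *the game of $\Psi$*, $b=0$ and every player minimizes $f(x)=\varphi^*(-x)-2\cdot\mathbf 1^Tx$, where $\varphi^*$ is the convex conjugate. The function $f$ is smooth with Hessian between $(1-q)I$ and $(1+q)I$, so (B1) holds. The relation $\lambda=-\nabla f(x)$ is equivalent to $x=-\nabla\varphi(u)$, so we may identify a point $x$ with its $u$. We have
$$
g_i(x)=\frac W{1-q^2}(\pi_i-s_i),\qquad\text{where}\quad s_i=w^Tu_i,\quad\pi_i=\sum_\nu\frac{\partial\Psi}{\partial u_i^\nu}(u). \tag{9}
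$$

By (8), $\|\pi\|\le1$ for large $n$. No constraint is slack at an equilibrium, because $\lambda_i=0$ gives $s_i=-2<\pi_i$. Hence, for $u\ge-2\cdot\mathbf 1$, condition (1) is equivalent to
$$
u_i\le r_i,\qquad s_i\le\pi_i,\qquad u_i=r_i\ \text{ or }\ s_i=\pi_i. \tag{10}
$$

These relations imply, for every real number $c$,
$$
|u_i^\nu-c|\le\frac2{w^\nu}\Big(\|r_i-c\mathbf 1\|+(c-\pi_i)_+\Big). \tag{11}
$$
Indeed, let $y$ be the quantity in parentheses. Every entry of $u_i-c\mathbf 1$ is at most $y$. Also $s_i=\min\{w^Tr_i,\pi_i\}\ge c-y$. Thus $w^\nu(u_i^\nu-c)\ge-2y$, which proves (11). Note that the factor $2/w^\nu$ is $2/\omega$ for $\nu=1$, but at most $2N$ for $\nu\ge2$.

### 6.2 The perturbation

We use the following linear functions of $u$:
$$
a_i=\frac1{N-1}\sum_{\nu\ge2}u_i^\nu,\qquad t_i=a_i-u_i^1,\qquad v=(u_i^\nu)_{i\in G,\,\nu\ge2},\qquad\bar a_j=\frac1{n-1}\sum_{i\in G\setminus\{j\}}a_i .
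$$
Subscripts $G$ and $S$ denote restriction to those resources. Observe that $s_i=a_i-\omega t_i$. The maps $a$ and $v$ have norm at most 1, the map $t$ has norm at most 2, and $\bar a_j$ has norm $O(\omega)$. The derivative $\sum_\nu\partial/\partial u_i^\nu$ in (9) sends $a_i$ to 1 and annihilates every $t_j$.

Let $\chi$ be a fixed smooth function of the norm, with values in $[0,1]$, such that $\chi(y)=1$ for $\|y\|\le1/4$ and $\chi(y)=0$ for $\|y\|\ge1/2$. Its gradient and Hessian are bounded independently of the dimension. For $j\in G$ let $\chi_j=\chi(t_G-e_j)$. These $n$ functions have disjoint supports.

Fix $0<\eta\le1$. For $z\in\mathbb R^S$ with $z\le0$ and $\|z\|\le\sigma^3$, define
$$
\begin{aligned}
A(u)&=\chi(v)\sum_{j\in G}\chi_j\,\big((2+a_j)\bar a_j-\omega t_ja_j\big),\\
B_z(u)&=\sigma\eta^2\,\chi\Big(\frac{a_S-z}\eta\Big)\,\chi(v)\sum_{j\in G}\chi_j\,a_j,\\
E_z(u)&=\chi(u_G/\sigma)\,\chi(a_S)\,z^Ta_S .
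\end{aligned}
$$
The term $A$ creates the unwanted equilibria, $B_z$ removes them near $z$, and $E_z$ displaces the shadow prices.

On the supports of $A$ and $B_z$ we have
$$
\|v\|\le\tfrac12,\qquad\tfrac12\le\|t_G\|\le\tfrac32,\qquad\|u_G\|\le3. \tag{12}
$$
The product rule gives the following bounds.

| | $A$ | $B_z$ | $E_z$ |
|---|---|---|---|
| Gradient | $O(\omega)$ | $O(\sigma\eta)$ | $O(\sigma^2)$ |
| Hessian | $O(\omega)$ | $O(\sigma)$ | $O(\sigma)$ |

If $\|v\|\le1/4$ and $\|t_G-e_j\|\le1/2$, the contributions of $A+B_z$ to $\pi_G$ are
$$
\pi_j=\chi_j\Big(\bar a_j-\omega t_j+\sigma\eta^2\chi\Big(\frac{a_S-z}\eta\Big)\Big),\qquad\pi_i=\chi_j\,\frac{2+a_j}{n-1}\quad(i\in G\setminus\{j\}). \tag{13}
$$
The contributions of $A$ alone are obtained by deleting the term with $\sigma\eta^2$.

We now nest $J\ge1$ copies of this perturbation. Let $\tau=\sigma^2\eta^2$, and choose vectors $z_0,\dots,z_{J-1}$ as above, extended by zero on $G$. Put
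$$
c_l=\sum_{j<l}\tau^jz_j,\qquad u^{(l)}=\frac{u-[c_l]}{\tau^l},\qquad\Psi(u)=\sum_{l=0}^{J-1}\tau^{2l}\,(A+B_{z_l}+E_{z_l})(u^{(l)}). \tag{14}
$$
We call the $l$th summand *level $l$*. Its *core* is
$$
P_l=\{u:\ \|u_G^{(l)}\|\le\sigma/4,\ \ \|a_S(u^{(l)})\|\le1/4\},
$$
and we let $P_{-1}=\mathbb R^{mN}$.

On $P_l$, level $l$ is affine and contributes exactly $\tau^lz_l$ to $\pi$. Since $u^{(l)}=[z_l]+\tau u^{(l+1)}$, the support of the $E$-term of level $l+1$ lies in $P_l$. In particular, the cores are nested, and
$$
\text{on }P_{l-1},\text{ the levels }0,\dots,l-1\text{ together contribute exactly }c_l\text{ to }\pi. \tag{15}
$$

It also follows that at most one $E$-term has a nonzero Hessian at any given point. By (12), the terms $A+B_{z_l}$ of different levels have disjoint supports. The scaling in (14) preserves Hessians and multiplies gradients by $\tau^l$. Hence $\Psi$ satisfies (8), uniformly in $m$, $\eta$ and $J$.

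The point $u^*=[c_J]$ lies in $P_{J-1}$, and there $\pi=s=c_J$. It is therefore the normalized equilibrium. Since $\|c_J\|\le2\sigma^3$, the vector $p^0=2\cdot\mathbf 1$ is an admissible starting vector for all these games.

### 6.3 Verification of the error bound

**Lemma 6.2.** *Let $u$ be an equilibrium for $r$ in the game of (14), and let $0\le l<J$. If $u\in P_{l-1}$ and $\|r-[c_{l+1}]\|\le\tau^{l+1}$, then $u\in P_l$.*

*Proof.* Subtract $[c_l]$ from $u$ and $r$, subtract $c_l$ from $s$ and $\pi$, and divide all four by $\tau^l$. This preserves (10) and (11). By (15), we may thus assume $l=0$. Write $z=z_0$, so that $\|r-[z]\|\le\tau$.

Applying (11) with $c=0$ to the resources in $G$ and the players $\nu\ge2$ gives $\|v\|=O(\tau+\omega)$. Hence $\|v\|<1/4$.

Suppose that $\|t_G-e_j\|\le1/2$ for some $j\in G$. Then $\|u_G\|\ge1/4$. So $E_z$ and all deeper levels vanish near $u$, and $\pi_G$ is given by (13). For $i\in G\setminus\{j\}$ we have $\pi_i\ge0$. Thus (11) with $c=0$ gives
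$$|\bar a_j|\le2N\tau.$$

Only $B_z$ contributes to $\pi_S$, so $\|\pi_S\|=O(\sigma\eta)$. Because $z\le0$, we have $(z_i-\pi_i)_+\le|\pi_i|$. Applying (11) with $c=z_i$ for each $i\in S$, we obtain
$$\|a_S-z\|\le2N(\tau+\|\pi_S\|)=O(\sigma\eta)<\eta/4.$$
Hence $\chi((a_S-z)/\eta)=1$. Using $a_j\le\tau$ and $t_j\ge1/2$, we find from (13) that
$$
\pi_j-s_j=-a_j+\chi_j\bar a_j+(1-\chi_j)\omega t_j+\chi_j\sigma\eta^2\ \ge\ \sigma\eta^2-(2N+1)\tau\ >\ 0 .
$$
By (10), $u_j=r_j$. Then $|t_j|\le2\tau$, which contradicts $t_j\ge1/2$.

Consequently, $A$ and $B_z$ vanish near $u$, and $\|\pi\|=O(\sigma^2+\tau)=O(\sigma^2)$. Also $\|r\|\le\tau+\sqrt N\sigma^3=O(\sigma^2)$. Now (11) with $c=0$ gives $\|u\|=O(\sigma^2/\omega)<\sigma/4$, so $u\in P_0$. □

**Lemma 6.3.** *The game of (14) satisfies (B2) with constant $C_1/(\omega\tau)$, where $C_1\ge1$ depends only on $N$.*

*Proof.* Let $u$ be an equilibrium for $r$, and put $d=\|r-u^*\|$. Let $l$ be the least index in $\{0,\dots,J-1\}$ with $d>\tau^{l+1}/2$. If there is none, let $l=J$. For $j<l$,
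$$
\|r-[c_{j+1}]\|\le d+2\sqrt N\sigma^3\tau^{j+1}\le\tau^{j+1}.
$$
Repeated use of Lemma 6.2 shows that $u\in P_{l-1}$.

If $l=J$, then $\pi=c_J$ by (15). If $l<J$, then (15) gives
$$\|\pi-c_J\|\le\|\pi-c_l\|+\|c_l-c_J\|=O(\tau^l)=O(d/\tau).$$
In either case, (11) with $c=(c_J)_i$ yields
$$\|u-u^*\|\le\frac{2\sqrt N}\omega\big(d+\|\pi-c_J\|\big)=O\Big(\frac d{\omega\tau}\Big).\qquad\square$$

### 6.4 Uninformative equilibria

For $0\le l<J$, let $\Psi_l$ consist of the levels $0,\dots,l-1$ of (14) and the $A$-term of level $l$. It satisfies (8), and it does not depend on $z_l,\dots,z_{J-1}$.

**Lemma 6.4.** *For every $\rho\ge0$, the penalized game of $\Psi_l$ has an equilibrium with $\|u_G\|\ge\sigma\tau^l$.*

*Proof.* If some entry of $r_G$ is at most $-\sigma\tau^l$, any equilibrium will do, since $u\le r$. Assume that all entries are larger.

We will construct $u_G$ with $\sigma\tau^l\le\|u_G\|\le2\tau^l$, so that in particular its entries are at least $-2$. At such a point, the earlier levels contribute nothing to $\pi_G$, whatever $u_S$ is. It therefore suffices to satisfy (10) for $i\in G$, with $\pi_G$ determined by the $A$-term of level $l$. The fixed point argument of Section 3 then supplies $u_S$. After division by $\tau^l$, we may assume $l=0$.

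*Case 1: $r_j^\nu\ge\sigma/\omega$ for some $j\in G$ and some $\nu$.* Set $u_j^\nu=\sigma/w^\nu-\sigma$, and set the other entries of $u_j$ equal to $-\sigma$. Then $u_j\le r_j$ and $s_j=0$. For $i\in G\setminus\{j\}$, set $u_i=r_i$ if $w^Tr_i\le0$. Otherwise let $u_i$ be the point with $s_i=0$ on the segment from $-\sigma\mathbf 1$ to $r_i$.

All entries of $u_G$ are at least $-\sigma$, and $s_G\le0$. So all entries are at most $\sigma/\omega$, and $\sigma\le\|u_G\|\le\sqrt N/n$. Hence $A$ vanishes nearby, $\pi_G=0$, and (10) holds.

*Case 2: all entries of $r_G$ lie in $(-\sigma,\sigma/\omega)$.* Choose $j\in G$ to maximize $a_j(r)$. Set $u_i=r_i$ for $i\in G\setminus\{j\}$. This determines $\bar a_j$, and $\bar a_j\le a_j(r)$ by the choice of $j$. Put
$$
u_j^1=\bar a_j-1,\qquad u_j^\nu=r_j^\nu-a_j(r)+\bar a_j\quad(\nu\ge2).
$$
Then $u_j\le r_j$, $a_j=\bar a_j$ and $t_j=1$. Both $\|v\|$ and $\|t_G-e_j\|$ are $O(\sqrt n\,\sigma/\omega)=O(1/n)$. Thus $\chi_j=1$ and $1/2\le\|u_G\|\le2$. Formula (13), for $A$ alone, gives
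$$
\pi_j-s_j=\bar a_j-a_j=0,\qquad\pi_i-s_i\ge\frac1{n-1}-\frac\sigma\omega>0\quad(i\in G\setminus\{j\}).
$$
So (10) holds in this case as well. □

Fix one such equilibrium $U_l(r)$, as a function of $r$ and $z_0,\dots,z_{l-1}$ only. We say that level $l$ *blocks* $r$ if $u=U_l(r)$ satisfies
$$
\|a_S(u^{(l)})-z_l\|\ge\eta. \tag{16}
$$
Let $\varepsilon_1=\sigma/(20\sqrt{nN})$.

**Lemma 6.5.** *If level $l$ blocks $r$, then $U_l(r)$ is also an equilibrium for $r$ in the game of $\Psi$, with the same strategy vector $x$ as in the game of $\Psi_l$. It is not $\varepsilon$-restricted if $\varepsilon\le\varepsilon_1\tau^l$.*

*Proof.* The $B$-term of level $l$ vanishes near $u=U_l(r)$ by (16). The $E$-term vanishes near $u$ because $\|u_G\|\ge\sigma\tau^l$. The deeper levels are supported where $\|u_G\|\le3\tau^{l+1}<\sigma\tau^l$. Thus $\Psi=\Psi_l$ near $u$, which proves the first assertion.

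Suppose that $u$ is $\varepsilon$-restricted. By (9) and (10), $0\le\pi_i-s_i\le\varepsilon$. Moreover $\min_\nu\lambda_i^\nu\le2+s_i\le3$, so by (2) the entries of $u_i$ differ by at most $4\varepsilon$. Hence $|u_i^\nu-\pi_i|\le5\varepsilon$, and
$$\|u_G\|\le\sqrt N\|\pi_G\|+5\sqrt{nN}\,\varepsilon.$$
The map $\pi_G$ vanishes whenever $u_G=0$. The Hessian bound in (8) therefore gives $\sqrt N\|\pi_G\|=O(\omega)\|u_G\|\le\|u_G\|/2$. It follows that $\|u_G\|\le10\sqrt{nN}\,\varepsilon\le\sigma\tau^l/2$, a contradiction. □

### 6.5 Proof of Theorem 6.1

Given $C$, put $\tau=C_1/(\omega C)$ and $\eta=\sqrt\tau/\sigma$. For $C$ large, $\eta\le1$, and by Lemma 6.3 all the games (14) satisfy (B2) with constant $C$.

Let $\varepsilon\le\varepsilon_0:=\varepsilon_1^2$, and let $J$ be the number of integers $l\ge0$ with $\varepsilon\le\varepsilon_1\tau^l$. Since $1/\tau\le C$,
$$
J\ge\frac{\log(\varepsilon_1/\varepsilon)}{\log(1/\tau)}\ge\frac{\log(1/\varepsilon)}{2\log C}. \tag{17}
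$$

Let $Z$ be a maximal subset of $\{z\in\mathbb R^S:z\le0,\ \|z\|\le\sigma^3\}$ whose points are at least $2\eta$ apart. The balls of radius $2\eta$ around its points cover that set. Comparing volumes gives
$$
|Z|\ge\Big(\frac{\sigma^3}{4\eta}\Big)^{m-n}=\big(\gamma\sqrt C\big)^{m-n}, \tag{18}
$$
where $\gamma>0$ depends only on $N$ and $q$. Put $Q=\lfloor|Z|/2\rfloor$.

Draw $z_0,\dots,z_{J-1}$ independently and uniformly from $Z$. The solver answers $r$ with $U_l(r)$, where $l$ is the least level that blocks $r$. If no level blocks $r$, it returns any equilibrium. This is a valid solver by Lemma 6.5.

Fix the random choices of the control, and let it continue indefinitely. Let $K_l\in\{1,2,\dots,\infty\}$ be the index of the first subproblem that is blocked by none of the levels $0,\dots,l-1$. Then $1=K_0\le K_1\le\dots\le K_J$. By Lemma 6.5, the cost is at least $K_J$.

Condition on $z_0,\dots,z_{l-1}$. Consider the auxiliary run in which every $r$ not blocked by a level below $l$ is answered with $U_l(r)$ and its strategy vector in the game of $\Psi_l$. The other subproblems are answered as before. This run does not depend on $z_l,\dots,z_{J-1}$. It agrees with the true run until subproblem $K_{l+1}$ has been posed, and in particular it determines $K_l$.

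Suppose that $K_l<\infty$, and consider the subproblems $K_l,\dots,K_l+Q-1$ of the auxiliary run. For each of them, (16) fails for at most one $z_l\in Z$, by the separation of $Z$. With probability at least $1/2$, level $l$ therefore blocks all of them, and then $K_{l+1}\ge K_l+Q$.

Summing over $l$, the expectation of $K_J$ is at least $JQ/2$. After averaging over the random choices of the control, there is a fixed choice of $z_0,\dots,z_{J-1}$ for which the expected cost is at least $JQ/2$. By (17) and (18),
$$
\frac{JQ}2\ge\frac{\big\lfloor\tfrac12(\gamma\sqrt C)^{m-n}\big\rfloor}{4\log C}\,\log(1/\varepsilon).
$$
For $m\ge m_0:=6n$ we have $(m-n)/2\ge5m/12$. Since $5/12>1/3$, the right side is at least $C^{m/3}\log(1/\varepsilon)$ once $C$ exceeds a constant depending only on $N$ and $q$. □

**Remark 6.6.** The theorem remains true under the standing assumptions of [5], namely compact strategy sets and the extended Mangasarian–Fromovitz constraint qualification.

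Add the bounds $-ND\le x_i^\nu\le D$. If $g_i(x)\ge0$, no $x_i^\nu$ is at its lower bound. The direction with entries $+1$ at active lower bounds and $-1$ elsewhere then verifies the constraint qualification.

It remains to check that, for large $D$, the bounds do not change the equilibria of any NEP($\rho$). By (8), $F_i(x)$ is a fixed positive multiple of $(I+q_1H)x_i$ plus a bounded term. At an equilibrium, with or without the bounds, $x_i^\nu>0$ implies $F_i^\nu(x)\le0$. Hence
$$\|(x_i)_+\|\le q_1\|x_i\|+O(1).$$
If $g_i(x)\ge0$, then $\|(-x_i)_+\|^2\le(N-1)\|(x_i)_+\|^2$. So $\|(x_i)_+\|\ge\|x_i\|/\sqrt N$, and $q_1<1/\sqrt N$ gives a bound on $x_i$. If $g_i(x)<0$, then also $x_i^\nu<0$ implies $F_i^\nu(x)\ge0$. Thus $x_i^TF_i(x)\le0$, which again bounds $x_i$. These bounds do not depend on $D$ or $\rho$. For large $D$ all equilibria are therefore interior, and by convexity the two games have the same equilibria.

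## 7 Conclusion

For additive shared constraints and an arbitrary choice of equilibrium in the subproblems, penalty control has a sharp threshold at $q=1/\sqrt N$. For games with a strongly convex potential, this corresponds to the condition number $(\sqrt N+1)/(\sqrt N-1)$. Below the threshold, a proportional version of the controlled penalty algorithm needs $O(\log(1/\varepsilon))$ subproblems, independently of the number of resources. Above it, no control succeeds on all games. Under a global error bound with a large constant $C$, the optimal worst-case number of subproblems is $C^{\Theta(m)}\log(1/\varepsilon)$ for large $m$ and small $\varepsilon$.

An efficient method for all such games must therefore use something beyond the adjustment of exact penalties, such as linear taxes or a solver that favors particular equilibria. We have not treated the boundary case $q=1/\sqrt N$, and our upper bounds assume that there are no individual constraints. The exact exponent of $C$ also remains open; for large $m$, the proofs place it between about $m/2$ and $m$.
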